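# Null Translations and Shock Waves from Coherent Scrambling at Large $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large-$N$ quantum systems at finite temperature whose time-ordered correlation functions factorize across the scrambling time. No holographic dual or effective action is assumed. Suppose that a nonzero out-of-time-ordered commutator (OTOC) is exponentially small long before the scrambling time, and obeys the coherent scrambling condition of Vijay and Vishwanath there. We prove that the chaos bound is then saturated. Our main result is that saturation by a single pair of operators produces a half-sided modular inclusion, the algebraic form of a horizon, within a subalgebra of the simple operators. Its null momentum is the coefficient of the Lyapunov growth, and repeated weak scattering converges to its null translations. We then consider ensembles of Hamiltonians that are invariant under permutations of the sites, with distinct sites uncorrelated at large $N$. When the bound is saturated, a product of $n$ single-site operators acts as an exact shock wave, in the limit $n\to\infty$ taken after $N\to\infty$. Finally, we give operator-algebraic examples in which the bound is saturated but the full scattering matrix is not the gravitational one.

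---

Near a black hole horizon, scrambling has a geometric explanation. An early perturbation is boosted into a shock wave, which translates everything that crosses it along a null direction [1, 2]. The boost produces a Lyapunov exponent $2\pi/\beta$, the largest allowed [3]. It is natural to ask whether the reasoning can be reversed, so that the geometry is deduced from the correlation functions [3].

Following Kitaev's notion of coherent scrambling [4], Vijay and Vishwanath [5] proposed a test for such a bulk description. It compares

$$
C(t)=\tfrac12\big\langle\,|[V(t),W]|^2\big\rangle,\qquad 
D(t)=\tfrac12\big\langle [V(t),W]\{V(t),W\}\big\rangle, \tag{1}
$$

and asks that, for some pair of normalized operators,

$$
C(t)=O\big(|D(t)|^2\big) \tag{2}
$$

between the relaxation and scrambling times. They verified (2) over a short window for a Hamiltonian from the Gaussian unitary ensemble (GUE). They left open whether any operators satisfy it in the Sachdev-Ye-Kitaev (SYK) model. In this work we determine what (2) implies when it holds over a long window.

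A horizon has a description that uses only operator algebras. It consists of an algebra $\mathcal A_0$ and a positive operator $P$, annihilating the equilibrium state, such that $e^{isP}\mathcal A_0e^{-isP}\subsetneq\mathcal A_0$ for $s>0$. This is a half-sided modular inclusion [6], and it underlies the emergence of infalling time in holography [7]. Such an inclusion is known to give modes that grow at the maximal rate [8, 9]. Starting from two inclusions, Penington and Tabor [10] constructed a "modular-twisted product" that reproduces gravitational scrambling. They asked whether this structure arises in every large-$N$ theory that saturates the chaos bound. In these works the inclusion is an input. Here we derive it from an out-of-time-ordered correlation function.

We work at $N=\infty$ and assume that time-ordered correlators factorize. Our first result (Theorem 1) is that (2), together with an exponential bound on $C\not\equiv0$ at any positive rate, forces maximal chaos. A link between a small commutator and a maximal exponent was previously known within the single-mode ansatz [4, 11] and within an effective field theory [12].

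Our main result (Theorem 2) is that one maximally chaotic pair of operators determines two half-sided modular inclusions. Iterated scattering off either operator converges to the corresponding null translation. Earlier model-independent consequences of saturation concern the four-point function itself [13]. Theorem 2 constrains a whole algebra, including arbitrary products of the original operator at different times.

We next turn to random Hamiltonians with site-permutation symmetry and uncorrelated sites (Theorem 3). When the bound is saturated, many-particle operators and couplings between two copies of the system realize these translations physically. Such statements were known from gravity and from solvable models [2, 14–16].

We end with examples showing that the full twisted product does not follow from our hypotheses (Proposition 4). Within this framework, the question of Ref. [10] therefore has a two-part answer: the two inclusions are forced, and the exact scattering matrix is not. We do not prove that any particular microscopic Hamiltonian saturates the bound. All proofs are in the Appendices.

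## I. COHERENT SCRAMBLING AT LARGE $N$

### A. The Scrambling Limit

We set $\beta=2\pi$, so that the maximal exponent is $1$. As in Ref. [5], $X(t)=e^{-iHt}Xe^{iHt}$.

Consider a sequence of Hamiltonians $H_N$, possibly random, and two families of uniformly bounded operators, smeared in time. The first family is evolved by a time $t_s(N)$, which we think of as the scrambling time. Along a subsequence, all ensemble-averaged thermal correlators converge. They define a von Neumann algebra $\mathcal M$ on a separable Hilbert space, with a cyclic and separating unit vector $\Omega$, the thermofield double (Appendix A).

We write $\langle x\rangle=\langle\Omega,x\Omega\rangle$. The modular operator is $e^{-2\pi K}$, and $x(t)=e^{-iKt}xe^{iKt}$. The modular conjugation $J$ exchanges the two copies of the system.

**Definition.** A *scrambling limit* is such a pair $(\mathcal M,\Omega)$, together with two von Neumann subalgebras $\mathcal A,\mathcal B$ that are invariant under time evolution and satisfy

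$$
\langle ab\rangle=\langle a\rangle\langle b\rangle\qquad(a\in\mathcal A,\ b\in\mathcal B). \tag{3}
$$

The two families generate $\mathcal A$ and $\mathcal B$, and (3) says that time-ordered correlations have relaxed by $t_s$. Time is now measured from $t_s$. The window between relaxation and scrambling thus becomes the regime $t\to-\infty$, and all $O(\cdot)$ and $o(\cdot)$ statements in $t$ refer to it.

Let $\mathcal H_A=\overline{\mathcal A\Omega}$ and $\mathcal H_B=\overline{\mathcal B\Omega}$. The scattering matrix of Refs. [4, 5] becomes the contraction $\mathcal S$ on $\mathcal H_A\otimes\mathcal H_B$ defined by

$$
\langle a'\Omega\otimes b'\Omega,\ \mathcal S\,(a\Omega\otimes b\Omega)\rangle=\langle a'^\dagger b'^\dagger ab\rangle. \tag{4}
$$

Fix a unit vector $\eta\in\mathcal H_B$. Scattering off $\eta$ is described by the operator $T$ on $\mathcal H_A$ with $\langle\xi',T\xi\rangle=\langle\xi'\otimes\eta,\mathcal S(\xi\otimes\eta)\rangle$. For a unit vector $\xi\in\mathcal H_A$, put

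$$
T(e^t)=e^{iKt}\,T\,e^{-iKt},\qquad F(t)=\langle\xi,T(e^t)\xi\rangle. \tag{5}
$$

The function $F$ continues analytically to $0<\operatorname{Im}t<\pi$, where $|F|\le1$.

Two choices of vectors are of particular interest. Let $V\in\mathcal A$ and $W\in\mathcal B$ be Hermitian. If $\xi=V\Omega$ and $\eta=W\Omega$, then

$$
F(t)=\langle V(t)WV(t)W\rangle=1-C(t)+D(t), \tag{6}
$$

with $D$ imaginary. If instead $\xi\propto e^{-\pi K/2}V\Omega$ and $\eta\propto e^{-\pi K/2}W\Omega$, then $F(t+i\pi/2)$ is the normalized correlator with operators evenly spaced on the thermal circle [3].

We show in Appendix A that the following limit always exists in $[0,\infty]$, and obeys a sum rule:

$$
\begin{aligned}
p(\xi,\eta)&\equiv\lim_{t\to-\infty}e^{-t}\operatorname{Re}\big[1-F(t+i\pi/2)\big]\\
&=\frac1\pi\int_{-\infty}^\infty dt\,e^{-t}\operatorname{Re}\big[2-F(t)-F(t+i\pi)\big].
\end{aligned}\tag{7}
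$$

Dispersion relations of this kind appear in Refs. [13, 17]. We say that $(\xi,\eta)$ *saturates the chaos bound* if $0<p<\infty$. This includes the usual meaning of the term. It holds whenever $F\not\equiv1$ and $1-F=O(e^t)$, either for real $t$ or along the line $\operatorname{Im}t=\pi/2$.

### B. From Coherence to Maximal Chaos

**Theorem 1.** *In a scrambling limit, let $V\in\mathcal A$ and $W\in\mathcal B$ be Hermitian, with $\langle V^2\rangle=\langle W^2\rangle=1$. Assume that $C\not\equiv0$, and that $C(t)=O(e^{\lambda t})$ for some $\lambda>0$. Then the coherent scrambling condition (2) holds if and only if $C(t)=O(e^{2t})$. In that case $(V\Omega,W\Omega)$ saturates the chaos bound, and*

$$
D(t)=i\,p\,e^{t}\,\big(1+o(1)\big),\qquad p=p(V\Omega,W\Omega). \tag{8}
$$

The pure exponential form of $D$, its rate and its sign are all conclusions. In gravity, this sign says that a shock produces a time delay. Some decay of $C$ must be assumed, since nonzero constants satisfy (2).

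## II. NULL TRANSLATIONS FROM MAXIMAL CHAOS

### A. The Horizon Algebra

**Theorem 2.** *In a scrambling limit, suppose that $(\xi,\eta)$ saturates the chaos bound. There are a von Neumann subalgebra $\mathcal A_0\subset\mathcal A$, invariant under time evolution, and a nonzero self-adjoint operator $P\ge0$ on $\mathcal H_0=\overline{\mathcal A_0\Omega}$, with $P\Omega=0$. They depend only on $\eta$ and have the following properties.*

*(a) A unit vector $\zeta\in\mathcal H_A$ has $p(\zeta,\eta)<\infty$ exactly when it lies in the domain of $P^{1/2}$, and then*

$$
p(\zeta,\eta)=\|P^{1/2}\zeta\|^2. \tag{9}
$$

*An operator $a\in\mathcal A$ belongs to $\mathcal A_0$ exactly when $a\Omega\in\mathcal H_0$.*

*(b) On $\mathcal H_0$, for all real $t$ and all $s>0$,*

$$
e^{iKt}Pe^{-iKt}=e^tP,\qquad e^{isP}\mathcal A_0\,e^{-isP}\subsetneq\mathcal A_0. \tag{10}
$$

*(c) For $\zeta\in\mathcal H_0$ and $s>0$,*

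$$
\lim_{n\to\infty}T(s/n)^n\zeta=e^{isP}\zeta. \tag{11}
$$

*(d) Likewise, $\xi$ determines $\mathcal B_0\subset\mathcal B$ and a nonzero $Q\ge0$ satisfying the analogue of (a), with $e^{iKt}Qe^{-iKt}=e^{-t}Q$ and $e^{-isQ}\mathcal B_0e^{isQ}\subsetneq\mathcal B_0$ for $s>0$.*

The first relation in (10) is that of a boost and a null translation. It implies that conjugation by $e^{iKt}$, for $t\ge0$, maps $e^{iP}\mathcal A_0e^{-iP}$ into itself. This is the definition of a half-sided modular inclusion. We write $\alpha_s(a)$ for the element of $\mathcal A_0$ that acts on $\mathcal H_0$ as $e^{isP}ae^{-isP}$.

For generalized free fields, the existence of some inclusion is a property of the two-point function [7, 18]. The content of Theorem 2 is that the translation is generated by the scattering itself. A single scattering event is a quantum channel, which may be noisy. Equation (11) says that on $\mathcal A_0$ the noise does not accumulate, while the displacement does.

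The displacement also obeys an equivalence principle, $\alpha_s(aa')=\alpha_s(a)\alpha_s(a')$. The response of a composite operator is therefore fixed by the responses of its constituents.

**Corollary.** *If $(\xi,\eta)$ saturates the chaos bound, the spectral measure of $K$ in $\xi$ has an absolutely continuous part whose density is positive at almost every frequency.*

### B. Comparison with the GUE and SYK Hamiltonians

For a GUE Hamiltonian whose bandwidth is fixed in units of the temperature, $K$ is bounded. By the Corollary, no pair in any scrambling limit saturates the bound, even if the operators are allowed to depend on $H$. The coherent window found in Ref. [5] is shorter than $\beta$, and so it lies outside the scope of Theorem 1.

For the SYK model we rely on the physics literature. (For two fermionic operators, one composes $T$ with fermion parity, which leaves the proofs of Theorems 1 and 2 unchanged.) At fixed coupling, the ladder calculation gives an exponent below $1$ [4, 11]. Theorem 1 shows that another choice of operators with an exponentially bounded OTOC can restore (2) only if it has exponent exactly $1$. In the Schwarzian limit, the known correlator [19] has $C\propto e^{2t}$, so (2) holds. This is the second-order term discussed in Ref. [11], which is absent from the first-order comparison in Ref. [5].

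## III. SHOCK WAVES FROM PERMUTATION SYMMETRY

The iteration in (11) is defined in any scrambling limit. We now show that for all-to-all random Hamiltonians it computes a physical correlation function.

Let $H_N$ act on sites $0,1,\dots,N$, with a distribution that is invariant under permutations of the sites $1,\dots,N$. Let $\mathcal M$ be generated by operators on site $0$, evolved by $t_s(N)$, and by identical families of operators on the sites $j\ge1$. The family on site $j$ and its time translates generate an algebra $\mathcal B_j$. For $b\in\mathcal B_1$, let $b_j$ be its copy in $\mathcal B_j$. We assume that distinct sites are uncorrelated:

$$
\langle b_1^\dagger b_2\rangle=|\langle b\rangle|^2\qquad(b\in\mathcal B_1). \tag{12}
$$

This condition involves only times of order one.

Let $\mathcal A$ consist of the elements of $\mathcal M$ that are fixed by all finite permutations of the sites $j\ge1$. It contains the operators from site $0$. Put $\mathcal B=\mathcal B_1$.

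**Theorem 3.** *Under these assumptions, $\mathcal A$ and $\mathcal B$ form a scrambling limit. In (a)–(c), suppose that each vector $\eta$ mentioned saturates the chaos bound with some $\xi$, and let $\mathcal A_0$, $P$ and $\alpha_s$ be given by Theorem 2.*

*(a) Let $\eta=W\Omega$ with $W\in\mathcal B$. For $s>0$, put $\mathbf W_n=W_1(\tau_n)\cdots W_n(\tau_n)$, where $\tau_n=\ln(n/s)$. Then $\|\mathbf W_n\Omega\|=1$, and for every $a\in\mathcal A_0$,*

$$
\lim_{n\to\infty}\big\|\big(a\,\mathbf W_n-\mathbf W_n\,\alpha_s(a)\big)\Omega\big\|=0. \tag{13}
$$

*In particular, if $V\in\mathcal A$ and $(V\Omega,\eta)$ saturates the bound, there is a probability measure $\nu$ on $[0,\infty)$, with mean $p(V\Omega,\eta)$, such that*

$$
\lim_{n\to\infty}\langle V^\dagger\mathbf W_n^\dagger V\mathbf W_n\rangle=\int_0^\infty e^{isk}\,d\nu(k). \tag{14}
$$

*(b) If $\mathcal B_1$ and $\mathcal B_2$ commute, then the translations $e^{isP}$ and $e^{is'P'}$, $s,s'>0$, produced by any two vectors $W\Omega$ and $W'\Omega$ commute. Here each is extended by zero outside its own space $\mathcal H_0$.*

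*(c) Let $\eta=e^{-\pi K/2}W\Omega$, where $W\in\mathcal B$ is Hermitian and smeared in time with a Gaussian. Define the coupling between the two copies*

$$
O_{m,\mu}=\frac1m\sum_{j=1}^mW_j(\ln\mu)\,JW_j(\ln\mu)J .
$$

*For every $\zeta\in\mathcal H_0$, and real $s$ of either sign,*

$$
\lim_{\mu\to\infty}\lim_{m\to\infty}e^{is\mu(1-O_{m,\mu})}\zeta=e^{isP}\zeta. \tag{15}
$$

*(d) Conversely, let $V\in\mathcal A$ and $W\in\mathcal B$, with $\|W\Omega\|=1$. If the limit on the left of (14) exists for all $s>0$ and is not constant, then some vector saturates the chaos bound with $W\Omega$.*

Equation (13) is the defining property of a shock wave: an operator that is moved across it is translated. Equation (14) is the eikonal formula [1, 2] for a shock of definite strength. Both hold to all orders in $s$, although the saturation hypothesis concerns only the leading growth of one four-point function.

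The operator $1-O_{m,\mu}$ measures operator size, so (15) is a version of the relation between size and momentum [16]. For $s<0$, the algebra $e^{isP}\mathcal A_0e^{-isP}$ is strictly larger than $\mathcal A_0$. It therefore fails to commute with the second copy $J\mathcal A_0J$, which is the commutant of $\mathcal A_0$ on $\mathcal H_0$. For $s\ge0$ it does commute with that copy. Thus a signal passes between these algebras for exactly one sign of the coupling, as in a traversable wormhole [15].

## IV. COMPARISON WITH THE MODULAR-TWISTED PRODUCT

Write $\mathcal S(e^t)=(e^{iKt}\otimes1)\,\mathcal S\,(e^{-iKt}\otimes1)$. The twisted product of Ref. [10] has $\mathcal S(x)=e^{ixP\otimes Q}$. Theorem 2 supplies both of its ingredients. When $p(\xi,\eta)$ factorizes, as in the single-mode ansatz, (9) also reproduces its first-order term. The higher orders are not forced.

**Proposition 4.** *(a) There is a scrambling limit with unitary $\mathcal S$ that contains a coherent pair as in Theorem 1, but has $\mathcal S(2x)\ne\mathcal S(x)^2$. It is therefore not a modular-twisted product of $\mathcal A$ and $\mathcal B$.*

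*(b) There is a scrambling limit with unitary $\mathcal S\neq1$, in which $F(t)\to1$ as $t\to-\infty$ for all pairs, but no pair saturates the chaos bound.*

The examples come from a construction of Tanimoto [20], based on work of Longo and Witten [21]. They are built directly at $N=\infty$, and we do not supply finite Hamiltonians for them. Each is specified by a two-particle scattering phase $\varphi$ (Table I). Part (b) shows that unitarity of $\mathcal S$ alone does not imply saturation. The quantitative condition (2) carries additional information.

| $\varphi(z)$ | $\mathcal S$ unitary | Bound saturated | Twisted product |
|---|---|---|---|
| $e^{iz}$ | yes | yes | yes |
| $(2+iz)/(2-iz)$ | yes | yes | no |
| Eq. (E2) | yes | no | no |

**Table I.** Three scrambling limits with elastic scattering.

## Appendix A: Details of the Scrambling Limit

### 1. Construction

Consider sequences $x=(x_N)$ of operators, possibly depending on the disorder, that are bounded and norm-continuous under time evolution, uniformly in $N$ and in the disorder. Smearing a uniformly bounded sequence with a fixed $L^1$ function gives such a sequence. Countably many of them, with their time translates, generate a separable unital $C^*$-algebra.

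Each ensemble-averaged Gibbs state is a KMS state on this algebra, and so is any subsequential limit. The GNS vector $\Omega$ of the limit is separating for the generated von Neumann algebra $\mathcal M$, and time evolution is its modular flow [22, Sec. 5.3].

We use Takesaki's theorem [23]: a subalgebra that is invariant under the modular flow is the range of a state-preserving conditional expectation, and $K$ and $J$ restrict to its modular data. By (3), these expectations obey $E_A(b)=\langle b\rangle$ and $E_B(a)=\langle a\rangle$. Hence

$$
\langle a'ba\rangle=\langle a'a\rangle\langle b\rangle,\qquad\langle b'ab\rangle=\langle b'b\rangle\langle a\rangle. \tag{A1}
$$

The maps $a\Omega\otimes b\Omega\mapsto ab\Omega$ and $a\Omega\otimes b\Omega\mapsto ba\Omega$ are therefore isometries. This shows that (4) defines a contraction, and it gives (6).

### 2. Channels and analyticity

Call an operator $X$ on $\mathcal H_A$ a *channel* if $Xa\Omega=\Phi(a)\Omega$, where $\Phi:\mathcal A\to\mathcal A$ is unital, completely positive and state-preserving. Channels are contractions, by the Kadison-Schwarz inequality $\Phi(a)^\dagger\Phi(a)\le\Phi(a^\dagger a)$.

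The set of channels is convex, and is closed under products and under conjugation by $e^{iKt}$. It is compact in the weak operator topology, because unital completely positive maps are compact under pointwise ultraweak convergence.

For $\eta=W\Omega$, the operator $T$ is the channel given by

$$
\Phi_W(a)=E_A(W^\dagger aW). \tag{A2}
$$

This map is unital and state-preserving by (A1). Since $T$ is norm-continuous in $\eta$, it is a channel for every unit vector $\eta$.

**Lemma A1.** *For a channel $X$, the function $X(e^t)=e^{iKt}Xe^{-iKt}$ extends to a contraction-valued analytic function $X(z)$ on the upper half-plane. It is strongly continuous up to $\mathbb R\setminus\{0\}$, and $X(-x)=JX(x)J$ for $x>0$. The map $X\mapsto X(z)$ is multiplicative and weakly continuous.*

*Proof.* The continuation is a standard argument; compare Lemma 2.1 of Ref. [21]. Since $\Phi(a^\dagger)=\Phi(a)^\dagger$, the operator $X$ commutes with the Tomita operator $Je^{-\pi K}$. Thus $e^{-\pi K}X\zeta=JXJe^{-\pi K}\zeta$ on the domain of $e^{-\pi K}$.

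For vectors $\zeta,\zeta'$ of bounded $K$-spectrum, the function $\langle e^{-iK\bar w}\zeta',Xe^{-iKw}\zeta\rangle$ is entire and is bounded on $0\le\operatorname{Im}w\le\pi$. On the two edges it equals $\langle\zeta',X(e^t)\zeta\rangle$ and $\langle\zeta',JX(e^t)J\zeta\rangle$. By the three-lines theorem, it is bounded by $\|\zeta'\|\|\zeta\|$ throughout the strip.

Density now defines $X(e^w)$ and gives weak continuity in $X$. The function $X(z)$ is the Poisson integral of its strongly continuous boundary values, so it is strongly continuous up to the boundary away from $0$. Finally, $X(z)X'(z)$ and $(XX')(z)$ agree for $z>0$, and hence everywhere. ∎

**Lemma A2.** *Let $X_n$ be channels. Let $Y(z)$ be analytic on the upper half-plane, and weakly continuous at $z=1$. If $X_n(iy)\to Y(iy)$ weakly for every $y>0$, then $Y(1)$ is a channel and $X_n\to Y(1)$ weakly.*

*Proof.* Any weak limit point $X$ of the sequence is a channel with $X(iy)=Y(iy)$. The identity theorem gives $X(z)=Y(z)$, so $X=Y(1)$. Compactness completes the proof. ∎

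### 3. The sum rule

Every contraction $X$ satisfies

$$
\|(1-X)\zeta\|^2,\ \ \|(1-X^\dagger)\zeta\|^2\ \le\ 2\operatorname{Re}\langle\zeta,(1-X)\zeta\rangle. \tag{A3}
$$

For real $x\ne0$, put $R(x)=1-\tfrac12\big(T(x)+T(x)^\dagger\big)$, so that $0\le R(x)\le2$. Define maps into $L^2(\mathbb R;\mathcal H_A)$ by

$$
(G_z\zeta)(x)=\frac{R(x)^{1/2}\zeta}{\sqrt\pi\,(x-z)}.
$$

They are bounded for $\operatorname{Im}z>0$. We take $G_0$ on its natural domain, and write $p[\zeta]=\|G_0\zeta\|^2\in[0,\infty]$. The Poisson formula gives

$$
\frac1y\operatorname{Re}\langle\zeta,(1-T(iy))\zeta\rangle=\|G_{iy}\zeta\|^2=\frac1\pi\int\frac{\langle\zeta,R(x)\zeta\rangle}{x^2+y^2}\,dx. \tag{A4}
$$

As $y\downarrow0$, this increases to $p[\zeta]$. This proves (7), with $p(\xi,\eta)=p[\xi]$. By (A3), $p[\xi]=0$ exactly when $F\equiv1$.

By Fatou's lemma, the quadratic form $p$ is lower semicontinuous, and hence closed. A change of variables gives

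$$
p[e^{-iKt}\zeta]=e^t\,p[\zeta]. \tag{A5}
$$

Next, suppose that $\langle\zeta',R(x)\zeta'\rangle/x$ and $\langle\zeta',R(x)\zeta\rangle/x$ are integrable near $0$. Then

$$
\langle\zeta',(1-T(z))\zeta\rangle=-\frac{iz}{\pi}\int\frac{\langle\zeta',R(x)\zeta\rangle}{x(x-z)}\,dx. \tag{A6}
$$

To see this, start from the Schwarz formula

$$
T(w)-T(z)=\frac1{i\pi}\int R(x)\Big[\frac1{x-z}-\frac1{x-w}\Big]dx,
$$

and let $w=iy\to0$. The matrix element of the integral converges by domination. Also, $(1-T(iy)^\dagger)\zeta'\to0$ by (A3), (A4) and dominated convergence.

By Cauchy-Schwarz, (A6) applies whenever $p[\zeta']<\infty$. It then reads

$$
\langle\zeta',(1-T(z))\zeta\rangle=-iz\,\langle G_0\zeta',G_z\zeta\rangle\qquad(\zeta\in\mathcal H_A). \tag{A7}
$$

If $p[\zeta]<\infty$, dominated convergence gives

$$
\langle\zeta,(1-T(z))\zeta\rangle=-iz\,p[\zeta]+o(z) \tag{A8}
$$

as $z\to0$ along any ray in the open upper half-plane.

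Finally, we check that $F\not\equiv1$ and $|1-F(t)|\le Ae^t$, for real $t$, imply $p<\infty$. The function $u(z)=\langle\xi,(1-T(z))\xi\rangle$ has positive real part. Hence $\ell=\log(u/u(iy))$ is analytic, vanishes at $iy$, and has $|\operatorname{Im}\ell|\le\pi$. Its real and imaginary parts have equal mean squares with respect to harmonic measure from $iy$. The interval $(0,y)$ has harmonic measure $1/4$, so it contains a point with $|\operatorname{Re}\ell|\le2\pi$. Therefore $|u(iy)|\le e^{2\pi}Ay$.

## Appendix B: Proof of Theorem 1

Put $\xi=V\Omega$, $f=1-F$, and

$$
c(t)=\sqrt{C(t)}=\|R(1)^{1/2}e^{-iKt}\xi\|\le\sqrt2 .
$$

The hypotheses control only one edge of the strip. We use the Hermiticity of $V$ to control the other.

Let $g$ be a centered Gaussian probability density, narrow enough that $\int g(s)e^{|s|}ds\le2$. For complex $w$, define

$$
\zeta_w=\int g(s-w)\,e^{-iKs}\xi\,ds=e^{-iKw}\zeta_0 .
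$$

Since $J\xi=e^{-\pi K}\xi$, we have $J\zeta_w=\zeta_{\bar w-i\pi}$. The error $\epsilon=\|\xi-\zeta_0\|$ tends to zero with the width of $g$.

The entire function $f_g(w)=\|\zeta_0\|^2-\langle\zeta_{\bar w},T\zeta_w\rangle$ equals $\langle\zeta_0,(1-T(e^w))\zeta_0\rangle$ in the closed strip. Replacing $\xi$ by $\zeta_0$ in one argument at a time, and using (A3), gives for real $t$

$$
|f(t)-f_g(t)|\le\sqrt2\,\epsilon\Big[c(t)+\int g(s)\,c(t+s)\,ds\Big]. \tag{B1}
$$

*Step 1: a bound on $f_g$.* Suppose that $c(t)\le Ae^{\gamma t}$ for all $t$, where $0<\gamma\le1$ and $\gamma\ne1/2$. Put $\gamma'=\min(2\gamma,1)$.

The triangle inequality gives $\|R(e^t)^{1/2}\zeta_w\|\le A_we^{\gamma t}$, with $A_w$ locally bounded in $w$. Since $R(-x)=JR(x)J$, a bound of the same form holds at $-e^t$. Thus any linear combination $\zeta$ of two vectors $\zeta_w$ obeys

$$
\langle\zeta,R(x)\zeta\rangle\le\text{const}\cdot\min(|x|^{2\gamma},1)\qquad(x\ne0). \tag{B2}
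$$

Equation (A6) now gives $\langle\zeta,(1-T(iy))\zeta\rangle=O(y^{\gamma'})$ as $y\to0$. We also have

$$
f_g(t+w)=\big\langle\zeta_{\bar w+i\pi/2},\,\big(1-T(ie^t)\big)\,\zeta_{w-i\pi/2}\big\rangle .
$$

By polarization, locally uniformly in $w\in\mathbb C$,

$$
f_g(t+w)=O(e^{\gamma't}). \tag{B3}
$$

*Step 2: coherence improves the exponent.* Assume (2), so that $c\le A_0|D|\le A_0|f|$ for $t\le t_0$. Choose $g$ so narrow that $3\sqrt2A_0\epsilon\le1/2$.

Let $h_L(t)=\min(e^{-\gamma't},L)$ and $m_L=\sup_t c(t)h_L(t)$. This supremum is finite, and $h_L(t)\le e^{|s|}h_L(t+s)$. Use (B1) and (B3) for $t\le t_0$, and $c\le\sqrt2$ for $t>t_0$. The result is

$$
m_L\le A'+3\sqrt2A_0\epsilon\,m_L\le A'+\tfrac12m_L,
$$

where $A'$ is independent of $L$. Letting $L\to\infty$ gives $c(t)\le2A'e^{\gamma't}$.

By hypothesis, we may start from $\gamma=2^{-j}/3$ with $j$ large. Finitely many repetitions then give $c(t)\le Ae^t$. Hence (2) implies $C=O(e^{2t})$.

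*Step 3: the asymptotics of $D$.* Now assume only that $c(t)\le Ae^t$. By (B2), $p[\zeta_0]<\infty$. By (B3), the entire functions $w\mapsto e^{-t}f_g(t+w)$ are locally uniformly bounded as $t\to-\infty$. By (A8), they converge to $-ip[\zeta_0]e^w$ in the open strip. Vitali's theorem gives convergence at $w=0$ as well. Equation (B1) then yields

$$
\limsup_{t\to-\infty}\big|e^{-t}f(t)+i\,p[\zeta_0]\big|\le3\sqrt2A\epsilon. \tag{B4}
$$

Since $|f|\le\sqrt2\,c$, the numbers $p[\zeta_0]$ stay bounded as $g$ narrows. Lower semicontinuity gives $p[\xi]\le\liminf p[\zeta_0]<\infty$. In the other direction, (A5) gives $p[\zeta_0]^{1/2}\le p[\xi]^{1/2}\int g(s)e^{s/2}ds$. Therefore $p[\zeta_0]\to p[\xi]$, and (B4) shows that $e^{-t}f(t)\to-ip[\xi]$.

We have $p[\xi]>0$ because $C\not\equiv0$. Since $D=C-f$, Eq. (8) follows. Together with $C=O(e^{2t})$, it implies (2). ∎

## Appendix C: Proof of Theorem 2

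For any unit vector $\eta$, let $\mathcal H_0$ be the closure of the domain of the closed form $p$, and let $\Pi$ be the projection onto it. Let $P\ge0$ be the self-adjoint operator on $\mathcal H_0$ associated with this form. Then (9) holds by construction, and $P\Omega=0$ because $T(x)\Omega=\Omega$.

By (A5), $\Pi$ commutes with $e^{iKt}$, and $e^{iKt}Pe^{-iKt}=e^tP$. Also, $P\ne0$ exactly when some vector saturates the bound with $\eta$.

It remains to construct the algebra and to prove that $P$ translates it. We first work at imaginary $z$, where the problem is one of convergence of positive forms. The method follows the product formulas of Chernoff and Kato [24], combined with an operator version of the Julia-Carathéodory argument. Lemma A2 then returns us to real time.

*Step 1: resolvents.* Let $L_y=(1-T(iy))/y$. We claim that for every $s>0$,

$$
(1+sL_y)^{-1}\to(1+sP)^{-1}\Pi\quad\text{strongly, as }y\downarrow0. \tag{C1}
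$$

Fix $v\in\mathcal H_A$, and let $u_y=(1+sL_y)^{-1}v$. By (A4),

$$
\|u_y\|^2+s\|G_{iy}u_y\|^2=\operatorname{Re}\langle u_y,v\rangle\le\|v\|^2. \tag{C2}
$$

Every sequence $y\downarrow0$ therefore has a subsequence along which $u_y\rightharpoonup u$ and $G_{iy}u_y\rightharpoonup h$. Restricted to $|x|>\delta>0$, the maps $G_{iy}$ converge to $G_0$ in operator norm. Hence $h=G_0u$, and $p[u]<\infty$.

If $p[\zeta]<\infty$, Eq. (A7) gives

$$
\langle\zeta,v\rangle=\langle\zeta,u_y\rangle+s\langle G_0\zeta,G_{iy}u_y\rangle\ \longrightarrow\ \langle\zeta,u\rangle+s\langle G_0\zeta,G_0u\rangle .
$$

This identifies $u=(1+sP)^{-1}\Pi v$. Taking $\zeta=u$ shows that the left side of (C2) converges to $\|u\|^2+s\|G_0u\|^2$. The weak convergence is therefore strong, which proves (C1).

*Step 2: powers.* Let $r_y=(1+L_y)^{-1}$, and let $r=(1+P)^{-1}$ on $\mathcal H_0$. We have $T(iy)r_y=r_y-y(1-r_y)$. We also have $e^{-yP}rv=rv-y(1-r)v+o(y)$, uniformly for $v$ in compact subsets of $\mathcal H_0$. With the same uniformity, (C1) gives

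$$
\big(T(iy)r_y-r_ye^{-yP}\big)rv=y(r_y-r)v+o(y)=o(y).
$$

Set $y=s/n$, and telescope:

$$
\big(T(iy)^nr_y-r_ye^{-sP}\big)rv=\sum_{j=0}^{n-1}T(iy)^{n-1-j}\big(T(iy)r_y-r_ye^{-yP}\big)\,r\,e^{-jyP}v .
$$

The vectors $e^{-jyP}v$ lie in a fixed compact set, so the sum tends to zero. Vectors of the form $r^2v$ are dense in $\mathcal H_0$. It follows that

$$
T(is/n)^n\,\Pi\to e^{-sP}\Pi\quad\text{strongly}. \tag{C3}
$$

*Step 3: the algebra.* For $x>0$, the operator

$$
X_n(x)=\big[1+n\big(1-T(x/n)\big)\big]^{-1}=\sum_{j\ge0}\frac{n^j}{(n+1)^{j+1}}\,T(x/n)^j \tag{C4}
$$

is a convex combination of channels, and hence a channel. Its continuation to $x=iy$ is $(1+yL_{y/n})^{-1}$. By (C1), Lemma A2, and conjugation by $e^{iKt}$,

$$
X_n(x)\to(1-ixP)^{-1}\Pi\quad\text{weakly}, \tag{C5}
$$

and the limit is a channel. Letting $x\to0$ shows that $\Pi$ is itself a channel, say $\Pi a\Omega=E_0(a)\Omega$.

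Define $\mathcal A_0=\{a\in\mathcal A:a\Omega\in\mathcal H_0\}$. This is the set of fixed points of $E_0$. It is weakly closed, closed under adjoints, and invariant under time evolution. Moreover, $\mathcal A_0\Omega=\Pi\mathcal A\Omega$ is dense in $\mathcal H_0$.

For $a\in\mathcal A_0$, the operator $E_0(a^\dagger a)-a^\dagger a$ is positive and has zero expectation. It vanishes, because $\Omega$ is separating. By polarization, $\mathcal A_0$ is closed under products. This proves (a).

*Step 4: the translations.* Apply Lemma A2 to the channels $T(1/n)^n\Pi$, using (C3), and conjugate by $e^{iKt}$. For every $s>0$, we find that $T(s/n)^n\Pi\to e^{isP}\Pi$ weakly, and that the limit is a channel. Contractions that converge weakly to an isometry converge strongly. This proves (c).

The channel $e^{isP}\Pi$ restricts to a unital, completely positive, state-preserving map $\alpha_s$ of $\mathcal A_0$, with $\alpha_s(a)\Omega=e^{isP}a\Omega$. The positive operator $\alpha_s(a^\dagger a)-\alpha_s(a)^\dagger\alpha_s(a)$ has expectation $\|a\Omega\|^2-\|e^{isP}a\Omega\|^2=0$, so it vanishes. By polarization, $\alpha_s$ is multiplicative. Hence

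$$
\alpha_s(a)\,e^{isP}a'\Omega=\alpha_s(aa')\Omega=e^{isP}aa'\Omega\qquad(a,a'\in\mathcal A_0).
$$

Thus $\alpha_s(a)=e^{isP}ae^{-isP}$ on $\mathcal H_0$.

If $\alpha_s$ were onto, it would be a state-preserving automorphism, and $e^{isP}$ would commute with $K$. We would then have $e^{ie^tsP}=e^{isP}$ for all $t$, which forces $P=0$. This proves (b).

*Step 5: the second inclusion.* Let $\tilde T$ be the partial expectation of $\mathcal S$ in the vector $\xi$. For $\xi=V\Omega$, its adjoint is the channel $b\mapsto E_B(V^\dagger bV)$. By continuity, $\tilde T^\dagger$ is a channel of $\mathcal B$ for every $\xi$. Time invariance gives $F(t)=\langle\eta,e^{-iKt}\tilde Te^{iKt}\eta\rangle$.

For a channel $X$, the function $e^{-iKt}X^\dagger e^{iKt}$ has the analytic continuation $X(1/\bar z)^\dagger$, where $z=e^t$. Lemmas A1 and A2 therefore hold for adjoints of channels, with $K$ replaced by $-K$. Repeating the steps above gives $Q$ and a projection $\tilde\Pi$, such that $\tilde\Pi$ and $(e^{isQ}\tilde\Pi)^\dagger$ are channels. This proves (d). ∎

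*Proof of the Corollary.* On $\mathcal H_0\ominus\ker P$, the operators $K$ and $\ln P$ obey the Weyl relations. By the Stone-von Neumann theorem, this space is a vector-valued $L^2(\mathbb R,du)$, on which $P=e^u$ and $K$ generates translations.

The component $\xi(u)$ of $\xi$ is nonzero, and both $\xi(u)$ and $e^{u/2}\xi(u)$ are square integrable. Its Fourier transform is then the boundary value of a nonzero function in the Hardy space of a strip. Such a function is nonzero almost everywhere on the boundary. ∎

## Appendix D: Proof of Theorem 3

All limiting correlators are invariant under finite permutations of the sites $j\ge1$. These permutations are therefore implemented by unitaries that preserve $\mathcal M$ and $\Omega$, and so commute with $K$ and $J$. In particular, $\mathcal A$ is invariant under time evolution.

By (12), the vector $m^{-1}\sum_{j\le m}b_j\Omega-\langle b\rangle\Omega$ has squared norm $O(1/m)$. For $a\in\mathcal A$, the number $\langle ab_j\rangle$ is independent of $j$. Averaging over $j$ proves (3).

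We next use an argument familiar from noncommutative de Finetti theorems [25]. Let $a\in\mathcal A$ and $b,b'\in\mathcal B$. Any weak limit point of $b'_jab_j$, as $j\to\infty$, is fixed by all finite permutations, and so lies in $\mathcal A$. It has the same correlations with $\mathcal A$ as $b'ab$. Hence

$$
b'_j\,a\,b_j\to E_A(b'ab)\quad\text{weakly}. \tag{D1}
$$

Consider $\langle a'\,W_n^\dagger\cdots W_1^\dagger\,a\,W_1\cdots W_n\rangle$, with $a,a'\in\mathcal A$. Relabel site $1$ as site $j>n$, and let $j\to\infty$. By (D1), this replaces $W_1^\dagger aW_1$ by $\Phi_W(a)\in\mathcal A$, without changing the value. Induction gives the exact identity

$$
E_A\big(W_n^\dagger\cdots W_1^\dagger\,a\,W_1\cdots W_n\big)=\Phi_W^n(a). \tag{D2}
$$

With different operators on different sites, the same proof gives the composition of their channels.

*(a)* The channel of $W(\tau_n)$ is $T(s/n)$. By (D2), $E_A(\mathbf W_n^\dagger\mathbf W_n)=1$, and the vectors $a\mathbf W_n\Omega$ and $\mathbf W_n\alpha_s(a)\Omega$ both have norm $\|a\Omega\|$. Their inner product is

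$$
\langle\alpha_s(a)^\dagger\mathbf W_n^\dagger a\mathbf W_n\rangle=\langle e^{isP}a\Omega,\,T(s/n)^na\Omega\rangle,
$$

which tends to $\|a\Omega\|^2$ by (11). This proves (13). Equations (D2) and (11) also give (14), with $\nu$ the spectral measure of $P$ in $V\Omega$. Its mean is given by (9).

*(b)* Since $W_1(t)$ and $W'_2(t')$ commute, the two-site version of (D2) shows that $T(x)$ and $T'(x')$ commute for all $x,x'>0$. By Appendix C, $e^{isP}\Pi$ lies in the weakly closed unital algebra generated by the operators $T(x)$. The same holds for the primed operators, and the claim follows.

*(c)* We have $\eta=W(-i\pi/2)\Omega$, and so

$$
T(e^t)a\Omega=E_A\big(W(i\pi/2-t)\,a\,W(-i\pi/2-t)\big)\Omega .
$$

Continue this to $t=i\pi/2-\tau$, with $\tau=\ln\mu$. The result is $T(i/\mu)a\Omega=E_A\big(W(\tau)\,a\,W(\tau-i\pi)\big)\Omega$.

On the other hand, $JW_j(\tau)J$ commutes with $a$ and maps $\Omega$ to $W_j(\tau-i\pi)\Omega$. Thus

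$$
O_{m,\mu}\,a\Omega=\frac1m\sum_{j=1}^mW_j(\tau)\,a\,W_j(\tau-i\pi)\,\Omega .
$$

The Gram matrix of the summands is constant on the diagonal and constant off it, so these averages converge in norm. By (D1), their limit is $T(i/\mu)a\Omega$.

The operators $O_{m,\mu}$ are self-adjoint and uniformly bounded. They converge strongly on $\mathcal H_A$ to $T(i/\mu)$, which preserves $\mathcal H_A$. Hence $T(i/\mu)$ is self-adjoint, and powers and exponentials converge as well. The inner limit in (15) is therefore $e^{isL_y}\zeta$, with $y=1/\mu$.

By (C1), the self-adjoint contractions $r_y$ converge strongly to $r\Pi$. Apply the function $u\mapsto u\,e^{is(1/u-1)}$, which extends continuously to $[0,1]$. This gives $e^{isL_y}r_y\to e^{isP}r\Pi$ strongly. Since the range of $r$ is dense in $\mathcal H_0$, Eq. (15) follows.

*(d)* By (D2), the correlator is $\Gamma_n(s)=\langle\xi,T(s/n)^n\xi\rangle$, with $\xi=V\Omega$. These functions are equicontinuous in $t=\ln s$, since they are expectations of contractions in the vector $e^{-iKt}\xi$. They therefore converge locally uniformly to a bounded continuous function $\Gamma$.

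In (C4), the term with $j\ge1$ has expectation $\Gamma_j(xj/n)$. Under the weights in that sum, $j/n$ converges in distribution to an exponential variable of mean one. Hence (C5) gives

$$
\int_0^\infty e^{-u}\,\Gamma(xu)\,du=\langle\xi,(1-ixP)^{-1}\Pi\xi\rangle\qquad(x>0).
$$

If no vector saturates the bound with $W\Omega$, then $P=0$ and the right side is constant. Uniqueness of the Laplace transform then makes $\Gamma$ constant. ∎

## Appendix E: Proof of Proposition 4

Let $\mathcal N$ be the algebra of the chiral $U(1)$ current on the positive half-line, acting on Fock space. Its modular flow in the vacuum dilates the one-particle momentum $k>0$. Let $\varphi$ be a symmetric inner function. That is, $\varphi$ is bounded and analytic on the upper half-plane, has modulus one almost everywhere on $\mathbb R$, and obeys $\varphi(-\bar z)=\overline{\varphi(z)}$. Longo and Witten [21, Theorem 3.6] proved that the second quantization of $\varphi(k)$ conjugates $\mathcal N$ into itself.

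Following Tanimoto [20], take two copies of the Fock space, with joint vacuum $\Omega$. Let $\mathcal S$ act on states with momenta $\{k_i\}$ and $\{l_j\}$ as multiplication by

$$
\prod_{i,j}\varphi(k_il_j). \tag{E1}
$$

It is unitary, and it acts trivially when either copy is in the vacuum. Let $\mathcal M$ be generated by $\mathcal A=\mathcal S(\mathcal N\otimes1)\mathcal S^\dagger$ and $\mathcal B=1\otimes\mathcal N'$.

Apply the Longo-Witten theorem at fixed momenta of one copy. It shows that $\mathcal N'\otimes1$ and $\mathcal S(1\otimes\mathcal N)\mathcal S^\dagger$ commute with $\mathcal M$. Thus $\Omega$ is cyclic for both $\mathcal M$ and $\mathcal M'$. Direct substitution verifies (3) and (4).

To identify the modular flow, we argue as in Ref. [10]. Let $\Delta_0$ and $J_0$ be the modular data of $\mathcal N\otimes\mathcal N'$. Acting on product vectors shows that the Tomita operator of $\mathcal M$ extends $\mathcal SJ_0\Delta_0^{1/2}$. In the same way, its adjoint, which is the Tomita operator of $\mathcal M'$, extends $\mathcal SJ_0\Delta_0^{-1/2}$.

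The flow of $\Delta_0$ dilates $k$ and $l$ oppositely, so it commutes with $\mathcal S$. The second inclusion therefore confines the domain of the Tomita operator to that of $\Delta_0^{1/2}$, and the first inclusion is an equality. The modular operator of $\mathcal M$ is thus $\Delta_0$, and its flow preserves $\mathcal A$ and $\mathcal B$. We obtain a scrambling limit, with

$$
\mathcal S(z)=\prod_{i,j}\varphi(zk_il_j).
$$

*(a)* Take $\varphi(z)=(2+iz)/(2-iz)$. For real $x$ we have $|1-\varphi(x)|\le|x|$. Writing $P_{\rm tot}$ for the total momentum of one copy,

$$
C(t)=\tfrac12\big\|(1-\mathcal S(e^t))\,\xi\otimes\eta\big\|^2\le\tfrac12e^{2t}\,\|P_{\rm tot}\xi\|^2\,\|P_{\rm tot}\eta\|^2 .
$$

Choose nonscalar Hermitian operators in $\mathcal N$ and $\mathcal N'$. Smooth each over a short interval of the translations that preserve its half-line, and normalize. The resulting $V\in\mathcal A$ and $W\in\mathcal B$ have finite norms on the right, and $C\not\equiv0$. They are coherent by Theorem 1. However, $\varphi(2x)\ne\varphi(x)^2$ for $x>0$.

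*(b)* For $0<\varkappa<1$, take

$$
\varphi=\frac{1+ih}{1-ih},\qquad h(z)=\sum_{m\ge1}\frac{m^{-\varkappa}\,z}{1-m^2z^2}. \tag{E2}
$$

The function $h$ is odd, maps the upper half-plane into itself, and is real almost everywhere on $\mathbb R$. So $\varphi$ is a symmetric inner function. Comparing the sum with an integral gives $1-\varphi(iy)\sim\text{const}\cdot y^\varkappa$ as $y\to0$, with a positive constant.

Dominated convergence shows that $T(iy)\to1$ weakly. Lemma A2 then gives $F(t)\to1$ as $t\to-\infty$.

Whenever both copies contain a particle, the nonnegative quantity $y^{-1}\big[1-\prod_{i,j}\varphi(iyk_il_j)\big]$ diverges as $y\to0$. By Fatou's lemma, $p(\xi,\eta)=\infty$ unless one of the two vectors is proportional to the vacuum. In that case $p(\xi,\eta)=0$. ∎

## References

[1] T. Dray and G. 't Hooft, Nucl. Phys. B **253**, 173 (1985).

[2] S. H. Shenker and D. Stanford, JHEP **03** (2014) 067; JHEP **05** (2015) 132.

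[3] J. Maldacena, S. H. Shenker, and D. Stanford, JHEP **08** (2016) 106.

[4] A. Kitaev and S. J. Suh, JHEP **05** (2018) 183.

[5] S. Vijay and A. Vishwanath, *Finite-Temperature Scrambling of a Random Hamiltonian*, arXiv:1803.08483.

[6] H.-J. Borchers, Commun. Math. Phys. **143**, 315 (1992); H.-W. Wiesbrock, Commun. Math. Phys. **157**, 83 (1993); H. Araki and L. Zsidó, Rev. Math. Phys. **17**, 491 (2005).

[7] S. Leutheusser and H. Liu, Phys. Rev. D **108**, 086020 (2023).

[8] J. de Boer and L. Lamprou, JHEP **06** (2020) 024.

[9] S. Ouseph, K. Furuya, N. Lashkari, K. L. Leung, and M. Moosa, JHEP **01** (2024) 112.

[10] G. Penington and E. Tabor, *The algebraic structure of gravitational scrambling*, arXiv:2508.21062.

[11] Y. Gu and A. Kitaev, arXiv:1812.00120.

[12] M. Blake and H. Liu, arXiv:2102.11294.

[13] S. Kundu, arXiv:2109.03826; arXiv:2109.08693.

[14] Y. Gu, A. Kitaev, and P. Zhang, JHEP **03** (2022) 133.

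[15] P. Gao, D. L. Jafferis, and A. C. Wall, JHEP **12** (2017) 151; J. Maldacena, D. Stanford, and Z. Yang, Fortsch. Phys. **65**, 1700034 (2017).

[16] L. Susskind, arXiv:1802.01198; H. W. Lin, J. Maldacena, and Y. Zhao, JHEP **08** (2019) 049.

[17] T. Hartman, S. Kundu, and A. Tajdini, JHEP **07** (2017) 066.

[18] E. Gesteau and H. Liu, *Toward stringy horizons*, arXiv:2408.12642.

[19] J. Maldacena, D. Stanford, and Z. Yang, Prog. Theor. Exp. Phys. **2016**, 12C104.

[20] Y. Tanimoto, Commun. Math. Phys. **314**, 443 (2012).

[21] R. Longo and E. Witten, Commun. Math. Phys. **303**, 213 (2011).

[22] O. Bratteli and D. W. Robinson, *Operator Algebras and Quantum Statistical Mechanics 2*, 2nd ed. (Springer, 1997).

[23] M. Takesaki, J. Funct. Anal. **9**, 306 (1972).

[24] P. R. Chernoff, J. Funct. Anal. **2**, 238 (1968); T. Kato, in *Topics in Functional Analysis* (Academic Press, 1978), p. 185.

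[25] C. Köstler, J. Funct. Anal. **258**, 1073 (2010).
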